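\documentclass[10pt]{article}
\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{amsfonts}
\usepackage{latexsym}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\re}{\mathrm{Re}\,}
\newcommand{\im}{\mathrm{Im}\,}
\newcommand{\head}[1]{\vspace{4mm}\noindent\textsc{#1}}
\newcommand{\stat}[1]{\vspace{4mm}\noindent\textbf{#1}}
\title{Marginal laws that allow all correlations in $n$ dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
A law with finite positive variance is $n$-universal if every correlation matrix of order $n$ is attained by a random vector whose coordinates all have this law. We prove that every centered $n$-universal law is within Kolmogorov distance $C(\log n)^4/\sqrt n$ of a normal scale mixture, where $C$ is an absolute constant. Symmetric beta laws show that this is best possible up to the logarithmic factor. The proof rests on a form of Schoenberg's theorem for $N$ points: a continuous radial function, equal to one at the origin and positive semidefinite on all Euclidean configurations of $N$ points, is uniformly within $C(\log N)^3/N$ of a mixture of Gaussian functions. We also construct, for every $n$, an $n$-universal law that is not a projection of any rotation invariant law in the plane.
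\end{abstract}

\section{Introduction}

A basic task in simulation is to produce a vector $(X_1,\ldots,X_n)$ with a given common marginal law $\mu$ and a given correlation matrix $R$. Following Devroye and Letac (2010), we say that a law $\mu$ with finite positive variance is \textit{$n$-universal} if this can be done for every $R$ of order $n$, and \textit{universal} if it can be done for every $n$. A shift changes nothing, so we take $\mu$ centered. Let $\mathcal G$ be the set of \textit{normal scale mixtures}, the laws of $YG$ where $G$ is standard normal and $Y\geq 0$ is independent of $G$. Devroye and Letac observed that the members of $\mathcal G$ with finite positive variance are universal. They proved that the beta laws $\beta_{a,a}$ are 3-universal for $a\geq 1/2$, and they asked for a characterization of all universal laws.

Later work has dealt with particular laws. For the uniform law the question is whether every correlation matrix is a Spearman matrix, as asked by Embrechts, McNeil and Straumann (2002). The answer is yes for $n\leq 9$ (Devroye and Letac, 2015), no for $n\geq 12$ (Wang, Wang and Wang, 2019), and no for $n=10,11$ (Wang and Zhang, 2026). The arcsine law is $n$-universal exactly for $n\leq 5$ (Devroye and Letac, 2015; Phillips, 2026).

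The positive results in these papers have a common source. A one-dimensional projection of a rotation invariant law on $\R^k$, with finite positive variance, is $n$-universal as long as $n<(k+1)(k+2)/2$. By a theorem of Diaconis and Freedman (1987), such a projection is within $O(1/k)$ of $\mathcal G$. For the largest admissible $n$ this distance is $O(1/\sqrt n)$. Could some other construction reach laws much farther from $\mathcal G$? The purpose of this paper is to show that none can. Put
$$
\Delta(\mu)=\inf_{\nu\in\mathcal G}\ \sup_{x\in\R}\ |\mu((-\infty,x])-\nu((-\infty,x])| ,
$$
and let $D_n$ be the supremum of $\Delta(\mu)$ over all centered $n$-universal laws.

\stat{Theorem 1.1.} There are absolute constants $c,C>0$ such that
$$
\frac{c}{\sqrt n}\leq D_n\leq \frac{C(\log n)^4}{\sqrt n}.
$$
The upper bound holds for all $n\geq2$. The lower bound holds for all large $n$ and is given by a symmetric beta law.
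\medskip

No smoothness or tail condition is imposed beyond the finite variance that correlations require. Letting $n\to\infty$ shows that the centered universal laws are exactly the normal scale mixtures with finite positive variance. This limiting statement also follows quickly from Lemma 2.1 below and the theorem of Schoenberg (1938). The content of Theorem 1.1 lies in finite $n$: a law at distance $d$ from $\mathcal G$ has already stopped being $n$-universal when $n$ is of order $d^{-2}\log^8(2/d)$, and the exponent 2 cannot be lowered.

One might hope to prove this by showing that an $n$-universal law is a projection of a rotation invariant law in high dimension. That statement is false, even with dimension two in the conclusion. Let $\gamma$ be the standard normal density.

\stat{Theorem 1.2.} For each $n\geq2$ and $A>0$ there is $a_0>0$ with the following property. Every even probability density that equals $\gamma$ outside $[-A,A]$, and differs from $\gamma$ by at most $a_0$ on $[-A,A]$, is $n$-universal. In particular, for every $n$ there is an $n$-universal law that is not a projection of a rotation invariant law on $\R^2$.
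\medskip

What survives of rotation invariance is much weaker. With $n=N(N-1)/2$, the characteristic function of an $n$-universal law gives a positive semidefinite matrix on every configuration of $N$ points. Schoenberg's theorem describes the radial functions that have this property for all $N$. Our main tool, Theorem 3.1, describes them for a single $N$, with an error that is optimal up to a power of $\log N$. Positivity on matrices of a fixed order has a long history, going back to Horn (1969) and surveyed by Khare (2025), but we have not found a uniform approximation theorem of this kind in that literature.

Section 2 collects some facts about $n$-universal laws and proves the lower bound. Section 3 proves the $N$-point theorem, and Section 4 deduces the upper bound. Section 5 contains the construction for Theorem 1.2. Except in Section 5, the letter $C$ denotes absolute constants that may change from line to line.

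\section{Facts about $n$-universal laws}

Call a function $\varphi:[0,\infty)\to\R$ \textit{$N$-positive} if $\varphi(0)=1$ and the matrix $(\varphi(\|x_a-x_b\|))_{1\leq a,b\leq N}$ is positive semidefinite for all $x_1,\ldots,x_N\in\R^N$. For $N\geq 2$ this implies $|\varphi|\leq1$. The vector $Z$ in the next proof is that of Wang, Wang and Wang (2019, Theorem 2.2); see also Phillips (2026, Lemma 2.1).

\stat{Lemma 2.1.} Let $\mu$ be centered and $n$-universal, with $n\geq2$. Then $\mu$ is symmetric, and its characteristic function $\varphi$ is $N$-positive whenever $N(N-1)/2\leq n$.

\stat{Proof.} Let $v_1,\ldots,v_m$ be unit vectors, with $m\leq n$. Complete their Gram matrix by an identity block to order $n$. Universality gives $X_1,\ldots,X_m$ with law $\mu$ and correlations $\langle v_i,v_j\rangle$. If $\sum c_iv_i=0$, then $\sum c_iX_i$ has mean and variance zero, so it vanishes almost surely. Hence there is a random vector $Z$ with $X_i=\langle v_i,Z\rangle$ for all $i$.

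Taking $v_2=-v_1$ gives the symmetry. Next take for the $v_i$ the directions of the nonzero vectors $x_a-x_b$, $a<b$. Then
$$
\varphi(\|x_a-x_b\|)=\E\big(e^{i\langle x_a,Z\rangle}\,e^{-i\langle x_b,Z\rangle}\big),
$$
and the right side is a positive semidefinite matrix. $\square$

\head{Projections of spheres.} We recall the argument of Devroye and Letac (2010, 2015). Let $Z$ be uniform on the sphere of radius $\sqrt k$ in $\R^k$, $k\geq2$, and let $\mu_k$ be the law of its first coordinate. This is a centered and rescaled $\beta_{a,a}$ with $a=(k-1)/2$. A correlation matrix of rank at most $k$ is the Gram matrix of unit vectors $v_i\in\R^k$, and is attained by the variables $\langle v_i,Z\rangle$.

The extreme points of the set of correlation matrices of order $n$ have a rank $r$ satisfying $r(r+1)/2\leq n$ (Ycart, 1985; Grone, Pierce and Watkins, 1990). Mixing joint laws with the same margins mixes their correlation matrices. Hence $\mu_k$ is $n$-universal for $n<(k+1)(k+2)/2$. Taking $k=\lceil\sqrt{2n}\,\rceil$, we see that the lower bound in Theorem 1.1 follows from the next proposition.

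\stat{Proposition 2.2.} Let $\varphi_k$ be the characteristic function of $\mu_k$. There is $c>0$ such that, for all large $k$ and all finite positive measures $\tau$ on $[0,\infty)$,
$$
\Delta(\mu_k)\geq \frac ck,\qquad \sup_{t>0}\Big|\varphi_k(t)-\int e^{-st^2}\tau(ds)\Big|\geq\frac ck .
$$

\stat{Proof.} Let $g(y)=(1-4y+\frac43y^2)e^{-y/2}$. A Gaussian integration gives, for $s\geq0$,
$$
H(s)=\E\,g(sG^2)=\frac{(s-1)^2}{(s+1)^{5/2}}\geq0 .
$$
Let $X\sim\mu_k$ and $H_k(s)=\E\,g(sX^2)$. If $Q\sim\chi^2_k/k$ is independent of $X$, then $X\sqrt Q$ is standard normal. Therefore $\E H_k(Q)=H(1)=0$.

Now $|H_k'''|\leq C\,\E X^6\leq C$. Also $H_k''(1)\to H''(1)=2^{-3/2}$, because $\mu_k$ tends to the normal law and $y^2g''(y)$ is bounded. Since $Q$ has mean 1 and variance $2/k$, and $\E|Q-1|^3=O(k^{-3/2})$, Taylor's formula yields
$$
\E\,g(X^2)=H_k(1)=-\frac{2^{-3/2}+o(1)}{k}.
$$
On the other hand, $g(x^2)$ has a nonnegative integral against every positive mixture of centered normal laws. This function has bounded variation, which gives the first inequality. It has an integrable Fourier transform, which gives the second. $\square$

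\head{Atoms.} Devroye and Letac (2010) noted that a law with finitely many values is not 3-universal. A single atom away from the center is already an obstruction.

\stat{Proposition 2.3.} A centered 3-universal law has no atom at any $x\neq0$.

\stat{Proof.} Take variance one, and use three unit vectors of the plane with angles $0,\delta,-\delta$. As in Lemma 2.1, we obtain $X,X_+,X_-$ with law $\mu$ such that $X_++X_-=2X\cos\delta$ and $\E(X_\pm-X)^2\leq\delta^2$. As $\delta\to0$, the events $|X_\pm-X|>\sqrt\delta$ and $0<|X_\pm-x|\leq\sqrt\delta$ have probabilities tending to zero. If $\mu(\{x\})>0$, then $X=X_+=X_-=x$ with positive probability for small $\delta>0$. Thus $x=x\cos\delta$, and $x=0$. $\square$

\section{Schoenberg's theorem for $N$ points}

\stat{Theorem 3.1.} Let $N\geq2$, and let $\varphi$ be Borel measurable and $N$-positive. There is a positive measure $\tau$ on $[0,\infty)$, of mass at most one, such that
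$$
\sup_{t>0}\Big|\varphi(t)-\int e^{-st^2}\tau(ds)\Big|\leq \frac{C(\log N)^3}{N}.
$$
If $\varphi$ is continuous at 0, then $\tau$ can be taken to be a probability.

\stat{Comment.} The function $\varphi_N$ of Proposition 2.2 is $N$-positive, so the right side cannot be replaced by $o(1/N)$. There is also a converse when $\tau$ has mass $1-\kappa<1$. If $\varphi(0)=1$ and the left side is at most $\kappa/(N-1)$, then $\varphi$ is $N$-positive. Indeed, on distinct points its matrix is the sum of a positive semidefinite matrix and a diagonally dominant one. So for functions with a fixed jump at the origin, the theorem determines $N$-positivity up to a logarithmic factor in the error.

\head{Reduction to an inequality.} We may assume that $N$ is large. Put
$$
\varepsilon=\frac1{N-1},\qquad \lambda=64\log\frac1\varepsilon,\qquad \Psi(u)=\varphi(\sqrt u).
$$
Let $\A$ be the Banach algebra of the Laplace transforms $f(s)=\int e^{-su}\sigma(du)$, $s>0$, of finite complex measures $\sigma$ on $[0,\infty)$. The norm $\|f\|$ is the total variation of $\sigma$. Define
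$$
L(f)=\int\Psi(u)\,\sigma(du).
$$
Then $|L(f)|\leq\|f\|$ and $L(1)=1$. If $p\in\A$, then $|p|^2=p\bar p\in\A$.

The passage from radial kernels to kernels on the half-line is classical; see Ressel (1976). With only $N$ points it gives the following.

\stat{Lemma 3.2.} For all $p\in\A$,
\begin{equation}\label{SQ}
L(|p|^2)\geq-\varepsilon\|p\|^2 .
\end{equation}

\stat{Proof.} Let $\|p\|=1$, and write the measure of $p$ as $\sigma=\zeta|\sigma|$ with $|\zeta|=1$. Draw $u_1,\ldots,u_N$ independently from $|\sigma|$, and put $x_a=\sqrt{u_a}\,e_a$, where $(e_a)$ is the canonical basis. For $a\neq b$ we have $\|x_a-x_b\|^2=u_a+u_b$. Hence
$$
N+\sum_{a\neq b}\zeta(u_a)\overline{\zeta(u_b)}\,\Psi(u_a+u_b)\geq0 .
$$
Taking expectations gives $N+N(N-1)L(|p|^2)\geq0$. $\square$
\medskip

We have to pass from squares to all nonnegative functions, while keeping the loss nearly linear in $\varepsilon$.

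\stat{Proposition 3.3.} Let $f_0(s)=\sum_ic_ie^{-u_is}$ be a finite sum with $u_i\geq0$, $c_i$ real and $\sum|c_i|\leq1$. If $f_0(s)\geq0$ for all $s>0$, then $L(f_0)\geq-C\varepsilon\lambda^3$.

\stat{Proof of Theorem 3.1.} Let $T\subset(0,\infty)$ be finite. When $\tau$ runs through the probabilities on $[0,\infty]$, the vectors $(\int e^{-su}\tau(ds))_{u\in T}$ form a compact convex set. Suppose that its distance from $(\Psi(u))_{u\in T}$ in the maximum norm exceeds $\delta$. By separation there are real $c_u$ with $\sum|c_u|=1$ and
$$
\sum_{u\in T} c_u\Psi(u)<b-\delta,\qquad\text{where } b=\min_{s\in[0,\infty]}\sum_{u\in T} c_ue^{-su}.
$$
As $|b|\leq1$, Proposition 3.3 applies to $f_0=\frac12(\sum c_ue^{-su}-b)$, and shows that $\delta<C\varepsilon\lambda^3$.

By weak compactness, a single probability $\tau$ on $[0,\infty]$ gives an error at most $C\varepsilon\lambda^3$ for all $u>0$. Its restriction to $[0,\infty)$ is the required measure. If $\varphi$ is continuous at 0, letting $u\to0$ shows that $\tau(\{\infty\})\leq C\varepsilon\lambda^3$, and we move this mass to $s=0$. $\square$
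\medskip

It remains to prove Proposition 3.3. We first treat two kinds of functions that are squares with controlled norm. We then smooth $f_0$ and split it into functions of these two kinds. It is convenient to use the variable $w=\log s$, and we keep the same letter for a function of $s$ and the corresponding function of $w$.

\head{Two particular cases.} For real $t$, let
$$
r_t(s)=\frac{e^t}{e^t+s},\qquad \chi_t(w)=\frac1{2\cosh((w-t)/2)} .
$$
Then
\begin{equation}\label{CHI}
\chi_t^2=r_t(1-r_t)=\frac{\partial r_t}{\partial t},\qquad \int_\R\chi_t^2\,dt=1 .
\end{equation}
The functions $r_t$ and $\sqrt{r_t}$ are Laplace transforms of gamma laws, so they have norm one. The binomial series gives $\|\sqrt{1-r_t}\|\leq2$. In particular $\chi_t\in\A$ and $\|\chi_t\|\leq2$. The measures of $r_t$ and $\chi_t$ have densities and depend on $t$ through a dilation, so both functions are continuous in $t$ for the norm of $\A$.

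\stat{Lemma 3.4.} Let $m:\R\to[0,\infty)$ be absolutely continuous with $\int|m'|<\infty$. Then the function $I=\int m(t)\chi_t^2\,dt$ belongs to $\A$, and $L(I)\geq-4\varepsilon\int|m'|$.

\stat{Proof.} Integration by parts gives $I=m(\infty)-\int r_t\,m'(t)\,dt$, and this integral converges in $\A$. Put $\rho(t)=L(r_t)$. For $t<t'$,
$$
r_{t'}-r_t=(1-e^{t-t'})(1-r_t)\,r_{t'}
$$
is the square of an element of norm at most 2. By (\ref{SQ}), $\rho(t')\geq\rho(t)-4\varepsilon$. Similarly $\rho(t)\geq-\varepsilon$. Thus
$$
\tilde\rho(t)=\max\Big(0,\ \sup_{t''\leq t}\rho(t'')\Big)
$$
is nondecreasing, takes values in $[0,1]$, and satisfies $|\tilde\rho-\rho|\leq4\varepsilon$.

For $0<y<1$, the set $\{\tilde\rho>y\}$ is empty, the whole line, or a right half-line. Since $m\geq0$, the integral of $m'$ over it is at most $m(\infty)$. Integrating in $y$ gives $\int\tilde\rho\,m'\leq m(\infty)$. Hence $L(I)=m(\infty)-\int\rho\,m'\geq-4\varepsilon\int|m'|$. $\square$
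\medskip

The second case concerns analytic functions in the strip
$$
\mathcal S=\{w:\ |\im w|<\pi/2+1/\lambda\}.
$$
In the variable $s$, this is a sector slightly larger than the right half-plane. On $\mathcal S$, the function $|\chi_t(w)|$ lies between two constant multiples of $e^{-|\re w-t|/2}$.

\stat{Lemma 3.5.} Let $g$ be analytic in $\mathcal S$ and strictly positive on $\R$. Suppose that $|g(w)|\leq Ae^{-|\re w-t|/2}$ on $\mathcal S$ for some real $t$. Then $g\in\A$, and
$$
\|g\|\leq CA\lambda^2,\qquad L(g)\geq-C\varepsilon A\lambda^2 .
$$

\stat{Proof.} The function $g/\chi_t$ is bounded by $CA$ on $\mathcal S$. Its zeros are not real, and they come in conjugate pairs. Identify $\mathcal S$ with the unit disk by a conformal map that commutes with conjugation. We use the theorem of F.~Riesz: the zeros of a nonzero bounded analytic function define a Blaschke product, and division by this product preserves the supremum of the modulus (Duren, 1970, Chapter 2).

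Let $b$ be the Blaschke product of the zeros in the upper half of $\mathcal S$, and let $b^*(w)=\overline{b(\bar w)}$. Then $J=g/(\chi_tbb^*)$ has no zeros, is positive on $\R$, and is bounded by $CA$. Put $p=b\sqrt{J\chi_t}$, with the square root that is positive on $\R$. We get
$$
|p|^2=g\ \text{ on }\R,\qquad |p(w)|\leq C\sqrt A\,e^{-|\re w-t|/4}\ \text{ on }\mathcal S .
$$

Return to the variable $s$, and let $\Gamma$ consist of the two rays $\arg z=\pm(\pi/2+1/(2\lambda))$, suitably oriented. Since $p$ tends to zero at 0 and at infinity, Cauchy's formula gives
$$
p(s)=\frac1{2\pi i}\int_\Gamma\frac{p(z)}{s-z}\,dz,\qquad s>0.
$$
For $z\in\Gamma$, the function $1/(s-z)$ is the Laplace transform of $e^{zu}du$. Its norm is $1/|\re z|\leq C\lambda/|z|$. Therefore $p\in\A$ and
$$
\|p\|\leq C\lambda\int_\Gamma|p(z)|\,\frac{|dz|}{|z|}\leq C\lambda\sqrt A .
$$
Now apply (\ref{SQ}). $\square$

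\head{Smoothing.} The function $e^{-s}$ is not bounded on $\mathcal S$. We replace it by one that is, and that $L$ can hardly distinguish from it.

\stat{Lemma 3.6.} There is a real function $B\in\A$, depending only on $N$, such that for all $a\geq0$
\begin{equation}\label{SM}
|L(B(a\,\cdot))-\Psi(a)|\leq C\varepsilon,\qquad |B(a)-e^{-a}|\leq C\varepsilon .
\end{equation}
Moreover $B$ extends analytically to $\mathcal S$, and there
\begin{equation}\label{DEC}
|B(e^w)-B(0)\mathbf 1_{\{\re w<0\}}|\leq Ce^{-|\re w|/\lambda}.
\end{equation}

\stat{Proof.} Fix a function $V$ whose Fourier transform $\widehat V$ is smooth and even, takes values in $[0,1]$, equals 1 on $[-1,1]$ and vanishes outside $[-2,2]$. Define
$$
K(u)=\lambda V(\lambda u)e^{-\lambda u^2},\qquad W(u)=\sqrt{\lambda/\pi}\,e^{-\lambda u^2},\qquad M=2K-K*K,
$$
$$
B(s)=\int_0^\infty e^{-su}M(u-1)\,du .
$$
We have $\|K\|_1\leq C$ and $\|W\|_1=1$. Since $e^{-\lambda/64}=\varepsilon$, both $|K|$ and $W$ have mass at most $C\varepsilon$ outside $[-\frac18,\frac18]$.

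\medskip\noindent\textit{Step 1: $K$ almost reproduces $W$.} We have $\widehat K(\xi)=\E\widehat V((\xi+\sqrt{2\lambda}\,G)/\lambda)\in[0,1]$. Hence $1-\widehat K(\xi)\leq2e^{-\lambda/16}$ for $|\xi|\leq\lambda/2$. For $|\xi|\geq\lambda/2$,
$$
\widehat W(\xi)=e^{-\xi^2/4\lambda}\leq e^{-\lambda/32}e^{-\xi^2/8\lambda}.
$$
So $|(1-\widehat K)\widehat W|\leq2\varepsilon^2e^{-\xi^2/8\lambda}$ everywhere, and Fourier inversion gives $|W-K*W|\leq C\varepsilon^2\sqrt\lambda$. The mass of $|W-K*W|$ outside $[-\frac14,\frac14]$ is at most $C\varepsilon$. Consequently
\begin{equation}\label{KW}
\|W-K*W\|_1\leq C\varepsilon .
\end{equation}

\medskip\noindent\textit{Step 2: proof of (\ref{SM}).} Let $q$ be the measure $\delta_0-K(u)\mathbf 1_{\{|u|\leq1/8\}}du$. For $u\geq1/4$ put $D(u)=\int\Psi(u+v)\,(q*q)(dv)$. For $|y|\leq1/8$, the two measures
$$
q*(\delta_{(1+y)/2}\pm\delta_{(1-y)/2})
$$
are real, are supported in $[0,\infty)$, and have norm at most $C$. Applying (\ref{SQ}) to both gives
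$$
2|D(1)|\leq D(1+y)+D(1-y)+C\varepsilon .
$$
Integrate this against $W(y)\,dy$ over $|y|\leq1/8$. Since $|\Psi|\leq1$, the first two terms on the right contribute at most $2\|q*q*W\|_1+C\varepsilon$. By (\ref{KW}) this is at most $C\varepsilon$. Hence $|D(1)|\leq C\varepsilon$.

The measure $q*q$ is supported in $[-\frac14,\frac14]$, and is within $C\varepsilon$ of $\delta_0-M(u)du$ in total variation. We conclude that
$$
\Big|\Psi(1)-\int_0^\infty\Psi(u)M(u-1)\,du\Big|\leq C\varepsilon .
$$
This argument used only (\ref{SQ}) and $|\Psi|\leq1$. Both properties also hold for the functions $\Psi(au)$ and $e^{-au}$ in place of $\Psi(u)$. These two choices give (\ref{SM}).

\medskip\noindent\textit{Step 3: proof of (\ref{DEC}).} The function $V$ is entire, with $|V(x+iy)|\leq C(1+|x|)^{-2}e^{2|y|}$. Using $(x-v)^2+v^2\geq x^2/2$ in the convolution $K*K$, we obtain
$$
|M(x+iy)|\leq\frac{C\lambda}{(1+\lambda|x|)^2}\exp\Big(-\frac{\lambda x^2}2+\lambda y^2+2\lambda|y|\Big).
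$$
Let $x+iy=re^{i\theta}-1$ with $r>0$ and $|\theta|\leq2/\lambda$. Then $|y|\leq2r/\lambda$ and $r\leq2(1+|x|)$, so for large $\lambda$ the exponent is at most $C-\lambda x^2/4$. It follows that
$$
\int_0^\infty(1+r)\,|M(re^{i\theta}-1)|\,dr\leq C,\qquad \sup_{r\leq1/2}|M(re^{i\theta}-1)|\leq C .
$$

We may therefore turn the ray of integration in $B$ to $\arg u=\pm2/\lambda$, and this continues $B$ to $\mathcal S$. For each $s$ in the sector, one of the two rays satisfies $|\arg(su)|\leq\pi/2-1/\lambda$. On that ray $|e^{-su}|\leq e^{-|s||u|/(2\lambda)}$. The two bounds above then give
$$
|B(s)|\leq C,\qquad |B(s)-B(0)|\leq C|s|,\qquad |B(s)|\leq C\lambda/|s| .
$$
Thus the left side of (\ref{DEC}) is at most $C\min(1,\lambda e^{-|\re w|})\leq C\lambda^{1/\lambda}e^{-|\re w|/\lambda}$. $\square$

\head{The general case.} The exponents $u_i$ of $f_0$ may occupy any number of different scales. We therefore work near each scale $t$ separately, and subtract a local minimum there. What remains costs an amount proportional to the weight of the coefficients near that scale, and these costs can be summed.

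\stat{Proof of Proposition 3.3.} By (\ref{SM}), there is an absolute constant $C_0$ such that
$$
f(w)=\sum_ic_iB(u_ie^w)+C_0\varepsilon
$$
is positive on $\R$ and $|L(f)-L(f_0)|\leq C\varepsilon$. So it suffices to bound $L(f)$ from below. Put
$$
\omega(t)=\sum_{i:\,u_i>0}|c_i|\,e^{-|t+\log u_i|/\lambda},\qquad\text{so that}\quad\int_\R\omega(t)\,dt\leq2\lambda .
$$
If $\omega$ vanishes, then $f_0$ is a nonnegative constant and there is nothing to prove. We assume that $\omega>0$.

We claim that for $w\in\mathcal S$ and real $t$,
\begin{equation}\label{OSC}
|f(w)-f(t)|\leq C\omega(t)\,e^{|\re w-t|/\lambda}.
\end{equation}
Consider one term with $u_i>0$, and put $x_i=-\log u_i$. If $\re w$ and $t$ lie on the same side of $x_i$, then (\ref{DEC}) gives
\begin{align*}
|B(u_ie^w)-B(u_ie^t)|&\leq Ce^{-|\re w-x_i|/\lambda}+Ce^{-|t-x_i|/\lambda}\\
&\leq2Ce^{-|t-x_i|/\lambda}e^{|\re w-t|/\lambda}.
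\end{align*}
Otherwise $|t-x_i|\leq|\re w-t|$, and a bound of the same form holds because $B$ is bounded. Summing over $i$ proves (\ref{OSC}).

Let
$$
m(t)=\min_{|x-t|\leq\lambda}f(x)>0 .
$$
By (\ref{OSC}), $0\leq f(t)-m(t)\leq C\omega(t)$. By (\ref{OSC}) and Cauchy's estimate on disks of radius one, $|f'(x)|\leq C\omega(t)$ for $|x-t|\leq\lambda$. Hence $m$ is locally Lipschitz, $|m'|\leq C\omega$ almost everywhere, and $\int|m'|\leq C\lambda$.

Now define
$$
F_t(w)=f(w)-m(t)+C_1\varepsilon\,\omega(t)\cosh\frac{w-t}2 .
$$
For real $x$ with $|x-t|\leq\lambda$, we have $f(x)\geq m(t)$. For $|x-t|>\lambda$, (\ref{OSC}) gives
$$
f(x)-m(t)\geq-C\omega(t)e^{|x-t|/4}\geq-2C\omega(t)\,e^{-\lambda/4}\cosh\frac{x-t}2 .
$$
Since $e^{-\lambda/4}\leq\varepsilon$, a large enough absolute constant $C_1$ makes $F_t$ strictly positive on $\R$. By (\ref{OSC}) again, $|F_t(w)|\leq C\omega(t)e^{|\re w-t|/2}$ on $\mathcal S$. So Lemma 3.5 applies to $g=F_t\chi_t^2$, with $A=C\omega(t)$.

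From (\ref{CHI}) we have, at every real $w$,
$$
f=\int F_t\chi_t^2\,dt+\int m(t)\chi_t^2\,dt-\frac{C_1\varepsilon}2\int\omega(t)\chi_t\,dt .
$$
The first and third integrands are continuous in $t$ for the norm of $\A$, with norms at most $C\lambda^2\omega(t)$ and $2\omega(t)$. These two integrals therefore converge in $\A$. The second integral belongs to $\A$ by Lemma 3.4. By uniqueness of Laplace transforms the identity holds in $\A$, and we may apply $L$ to it. Lemmas 3.5 and 3.4 give
$$
L(f)\geq-C\varepsilon\lambda^2\int\omega-4\varepsilon\int|m'|-C_1\varepsilon\int\omega\geq-C\varepsilon\lambda^3 .\quad\square
$$

\section{The distance to normal scale mixtures}

We now prove the upper bound in Theorem 1.1. We may assume that $n$ is large. Let $\mu$ be centered and $n$-universal, and let $N$ be the largest integer with $N(N-1)/2\leq n$. Then $N>\sqrt{2n}-1$. By Lemma 2.1 and Theorem 3.1, there is $\nu\in\mathcal G$ whose characteristic function differs from that of $\mu$ by at most
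$$
\delta=C(\log n)^3/\sqrt n<1
$$
at every point. We use the usual smoothing argument, with a width proportional to the distance from the origin.

For $a>0$ and $b=(1+\delta)a$, let $g_a$ be the continuous function that equals 1 on $[-a,a]$, vanishes outside $[-b,b]$, and is linear on the two remaining intervals. Its Fourier transform satisfies
$$
|\widehat g_a(t)|=\left|\frac{4\sin\frac{(a+b)t}2\,\sin\frac{(b-a)t}2}{(b-a)t^2}\right|\leq\min\Big(3a,\ \frac2{|t|},\ \frac4{\delta at^2}\Big).
$$
Thus $\int|\widehat g_a|\leq C\log(2/\delta)$, and $|\int g_a\,d(\mu-\nu)|\leq C\delta\log(2/\delta)$.

Since $\log|G|$ has a bounded density, conditioning on $Y$ shows that $\nu(\{a<|x|\leq b\})\leq C\delta$, uniformly in $a$ and $\nu$. For $x>0$, the indicator of $[-x,x]$ lies between $g_{x/(1+\delta)}$ and $g_x$. Therefore
$$
|\mu([-x,x])-\nu([-x,x])|\leq C\delta\log(2/\delta).
$$
Both laws are symmetric, so the same bound holds for their distribution functions, the points $x\leq0$ being reached by reflection and one-sided limits. Hence $\Delta(\mu)\leq C(\log n)^4/\sqrt n$. $\square$

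\head{Comments.} The only configurations used in the proof are those of Lemma 3.2. Their correlation matrices are those of the differences $(T_a-T_b)_{a<b}$ of $N$ independent variables with variances $u_1,\ldots,u_N$. So when $\Delta(\mu)$ exceeds the upper bound of Theorem 1.1 and $\mu$ is symmetric, a matrix of this simple form already cannot be attained.

We do not know whether the logarithmic factors in Theorems 1.1 and 3.1 can be removed. The theorem of Diaconis and Freedman holds in total variation, and we make no claim about that distance for general $n$-universal laws.

\section{Construction of $n$-universal laws without rotation invariance}

In this section we prove Theorem 1.2, and constants may depend on $n$ and $A$. The idea is that the Fourier transform of the joint law is prescribed on only $n$ lines. We take its radial extension and damp it away from these lines.

Let $h$ be even and measurable, with $|h|\leq1$, $\int h=0$ and $h=0$ outside $[-A,A]$. Write the given correlation matrix $R$ as the Gram matrix of unit vectors $v_1,\ldots,v_n\in\R^n$. Let $P_i$ be the orthogonal projection onto $v_i^\perp$, and let $\kappa=1/(n+1)$. Put
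$$
\theta_i(\xi)=e^{-\kappa\|P_i\xi\|^2/2},\qquad \Theta=1-\prod_{i=1}^n(1-\theta_i).
$$
Then $\Theta=1$ on each line $\R v_i$. Denote by $\gamma_n$ the standard normal density on $\R^n$.

\stat{Lemma 5.1.} There is a real function $\sigma$ on $\R^n$ with Fourier transform $\widehat h(\|\xi\|)\Theta(\xi)$ such that $|\sigma|\leq C\gamma_n$. The constant $C$ does not depend on $h$ or on the $v_i$.

\stat{Proof.} We first treat $\widehat h(\|\xi\|)\theta_i(\xi)$. For $j\geq1$, let $\nu_j$ be the probability density proportional to $(1-x^2)^{j-1}$ on $(-1,1)$, and note that $\nu_j\leq j$. Let $\Omega_j$ be its characteristic function, and let $\Omega_0=\cos$. For all $j\geq0$ we have
$$
\Omega_j(\sqrt v)=\sum_{l\geq0}\frac{(-v/4)^l}{l!\,(j+\frac12)_l},\qquad \frac d{dv}\Omega_j(\sqrt v)=-\frac{\Omega_{j+1}(\sqrt v)}{4j+2}.
$$
Taylor's formula in $b$ therefore gives
$$
\cos\big(u\sqrt{t^2+b}\,\big)=\sum_{j\geq0}\frac{(-b)^ju^{2j}}{(2j)!}\,\Omega_j(ut).
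$$
Integrating against $h(u)\,du$, we obtain
$$
\widehat h\big(\sqrt{t^2+b}\,\big)=\sum_{j\geq0}\frac{(-b)^j}{(2j)!}\,\widehat h_j(t),
$$
where $h_0=h$ and $h_j(x)=\int h(u)|u|^{2j-1}\nu_j(x/u)\,du$ for $j\geq1$. Each $h_j$ vanishes outside $[-A,A]$, and $|h_j|\leq A^{2j}$.

Write $z=xv_i+y$ with $y\in v_i^\perp$. Let $g_\kappa(y)$ be the centered normal density on $v_i^\perp$ with covariance $\kappa I$, and let $\nabla^2$ be the Laplacian in $y$. Define
$$
\sigma_i(z)=\sum_{j\geq0}\frac{h_j(x)\,(\nabla^2)^jg_\kappa(y)}{(2j)!}.
$$
By the heat equation, $(\nabla^2)^jg_\kappa=2^j\partial_\kappa^jg_\kappa$. On the complex circle $|\kappa'-\kappa|=\kappa/2$ we have $\re(1/\kappa')\geq2/(3\kappa)$, so Cauchy's estimate gives
$$
|(\nabla^2)^jg_\kappa(y)|\leq C\,(4/\kappa)^j\,j!\,e^{-\|y\|^2/(3\kappa)} .
$$
Since $\sum_j(4A^2/\kappa)^jj!/(2j)!$ is finite, the series for $\sigma_i$ converges in $L^1$. Moreover $|\sigma_i|$ is at most $C$ times the density of $N(0,2\kappa I_n)$. Taking Fourier transforms term by term, with $t=\langle v_i,\xi\rangle$ and $b=\|P_i\xi\|^2$, gives $\widehat\sigma_i(\xi)=\widehat h(\|\xi\|)\theta_i(\xi)$.

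Now expand $\Theta$ into $2^n-1$ signed products of distinct $\theta_i$. Multiplication by $\theta_j$ corresponds to convolution with $N(0,\kappa P_j)$. So $\sigma$ is a sum of $2^n-1$ terms, each bounded in modulus by $C$ times the density of some $N(0,\Sigma)$, where the eigenvalues of $\Sigma$ lie between $2\kappa$ and $(n+1)\kappa=1$. Such a density is at most $(2\kappa)^{-n/2}\gamma_n$. $\square$

\stat{Proof of Theorem 1.2.} Let $a_0=1/C$, with $C$ as in Lemma 5.1. A density as in the theorem has the form $\gamma+a_0h$, with $h$ as above. The function $\gamma_n+a_0\sigma$ is nonnegative, and it has integral one because $\widehat h(0)=0$. Let $Z$ have this density, and put $X_i=\langle v_i,Z\rangle$. Since $\Theta(tv_i)=1$,
$$
\E e^{itX_i}=e^{-t^2/2}+a_0\widehat h(t).
$$
So each $X_i$ has density $\gamma+a_0h$. With $m_2=\int x^2h(x)\,dx$, we have near the origin
$$
\E e^{i\langle\xi,Z\rangle}=1-\tfrac12(1+a_0m_2)\|\xi\|^2+O(\|\xi\|^4).
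$$
The covariance of $Z$ is thus a multiple of the identity, and $(X_1,\ldots,X_n)$ has correlation matrix $R$.

For the last assertion, suppose that a density $p$ is a projection of a rotation invariant vector $Z'$ in the plane. Then for $r>0$,
$$
\mathbb P(\|Z'\|>r)=2\int_r^\infty\frac{x\,p(x)}{\sqrt{x^2-r^2}}\,dx .
$$
Indeed, when $\|Z'\|$ is constant, $p$ is an arcsine density and this is a beta integral; the general case follows by mixing. Take
$$
p(x)=\gamma(x)+a\big(\mathbf 1_{\{1<|x|<2\}}-\mathbf 1_{\{2<|x|<3\}}\big).
$$
For small $a>0$, this density is $n$-universal by the first part of the theorem. For $0<r<1$, the right side of the formula equals
$$
e^{-r^2/2}+2a\big(2\sqrt{4-r^2}-\sqrt{1-r^2}-\sqrt{9-r^2}\,\big).
$$
Its derivative tends to $+\infty$ as $r\uparrow1$, whereas a tail probability cannot increase. So no such $Z'$ exists. $\square$

\head{Comment.} The same $a_0$ serves for all correlation matrices of order $n$, singular ones included, and the perturbation $h$ needs no continuity. The proof gives a very small value of $a_0$, and we have not determined its true order in $n$.

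\section{References}

\vspace{4mm}\noindent
\textsc{Devroye, L. and Letac, G.} (2010) ``Copulas in three dimensions with prescribed correlations.'' arXiv:1004.3146.

\vspace{4mm}\noindent
\textsc{Devroye, L. and Letac, G.} (2015) ``Copulas with prescribed correlation matrix.'' In \textit{In Memoriam Marc Yor, S\'eminaire de Probabilit\'es XLVII}, Lecture Notes in Math. \textbf{2137}, 585--601. Springer.

\vspace{4mm}\noindent
\textsc{Diaconis, P. and Freedman, D.} (1987) ``A dozen de Finetti-style results in search of a theory.'' \textit{Ann. Inst. H. Poincar\'e Probab. Statist.}, \textbf{23}, 397--423.

\vspace{4mm}\noindent
\textsc{Duren, P. L.} (1970) \textit{Theory of $H^p$ Spaces.} Academic Press, New York.

\vspace{4mm}\noindent
\textsc{Embrechts, P., McNeil, A. and Straumann, D.} (2002) ``Correlation and dependence in risk management: properties and pitfalls.'' In \textit{Risk Management: Value at Risk and Beyond}, 176--223. Cambridge University Press.

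\vspace{4mm}\noindent
\textsc{Grone, R., Pierce, S. and Watkins, W.} (1990) ``Extremal correlation matrices.'' \textit{Linear Algebra Appl.}, \textbf{134}, 63--70.

\vspace{4mm}\noindent
\textsc{Horn, R. A.} (1969) ``The theory of infinitely divisible matrices and kernels.'' \textit{Trans. Amer. Math. Soc.}, \textbf{136}, 269--286.

\vspace{4mm}\noindent
\textsc{Khare, A.} (2025) ``The entrywise calculus and dimension-free positivity preservers, with an Appendix on sphere packings.'' arXiv:2511.08406.

\vspace{4mm}\noindent
\textsc{Phillips, C.} (2026) ``Two short proofs of incompatibility for correlation matrices.'' arXiv:2609.14610.

\vspace{4mm}\noindent
\textsc{Ressel, P.} (1976) ``A short proof of Schoenberg's theorem.'' \textit{Proc. Amer. Math. Soc.}, \textbf{57}, 66--68.

\vspace{4mm}\noindent
\textsc{Schoenberg, I. J.} (1938) ``Metric spaces and completely monotone functions.'' \textit{Ann. of Math.}, \textbf{39}, 811--841.

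\vspace{4mm}\noindent
\textsc{Wang, B., Wang, R. and Wang, Y.} (2019) ``Compatible matrices of Spearman's rank correlation.'' \textit{Statist. Probab. Lett.}, \textbf{151}, 67--72.

\vspace{4mm}\noindent
\textsc{Wang, R. and Zhang, Z.} (2026) ``The exact dimensional threshold for Spearman rank-correlation compatibility.'' arXiv:2609.16278.

\vspace{4mm}\noindent
\textsc{Ycart, B.} (1985) ``Extreme points in convex sets of symmetric matrices.'' \textit{Proc. Amer. Math. Soc.}, \textbf{95}, 607--612.

\end{document}
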